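# Scheduling Fair Competitions Is Hard for Consecutive Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fair-NET problem, a graph $G$ describes the games of a competition, and a multiset $S$ contains the rankings of the contestants. The task is to place the rankings on the vertices so that all neighborhoods have the same sum. Gupta and Zehavi proved that Fair-NET is para-NP-hard parameterized by treewidth plus maximum degree, even for regular graphs, when $S$ is part of the input. They asked for its complexity when $S=\{1,\dots,n\}$, which is the problem of recognizing distance magic graphs. We prove that this case is NP-complete on bipartite graphs of maximum degree $3$ and bounded pathwidth. For every fixed even $r\ge4$, it is also NP-complete on $r$-regular bipartite graphs of pathwidth $O(r^2)$. The graphs need not be connected. Unless P = NP, both conditions on the degrees are best possible. For general $S$, we also show that Fair-NET is W[1]-hard parameterized by the number of distinct rankings, on graphs of treewidth $2$ and maximum degree $3$.

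## 1 Introduction

Consider an organizer who has ranked $n$ teams from $1$ to $n$ and has no time for a full round-robin. The fixtures have already been drawn up between $n$ slots, and it remains to put one team in each slot. To avoid complaints, the ranks of the opponents of each team should add up to the same number. If $G$ is the graph of fixtures, then such a placement is called a *distance magic labeling* of $G$.

Gupta and Zehavi [5] studied this task under the name Fair Non-Eliminating Tournament (Fair-NET), allowing an arbitrary multiset $S$ of rankings. Their first main theorem states that Fair-NET is NP-hard on $3$-regular graphs of treewidth $3$. Hence it is para-NP-hard parameterized by treewidth plus maximum degree, even for regular graphs. In their reduction, the graph is a disjoint union of copies of $K_{3,3}$, and all the difficulty lies in $S$, which encodes an instance of 3-Partition.

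This does not apply to our organizer, whose rankings carry no information. Accordingly, the complexity of the case $S=\{1,\dots,n\}$ is posed as Question (3) in the conclusion of [5], with no restriction on the graph. We show that the para-NP-hardness persists in this case.

### 1.1 Our Contribution and Methods

Table 1 lists our results. We write $\Delta$, $\mathrm{tw}$ and $\mathrm{pw}$ for maximum degree, treewidth and pathwidth, $\alpha$ for the number of distinct elements of $S$, and $[n]=\{1,\dots,n\}$.

**Table 1.** Results for Fair-NET. Recall that $\mathrm{tw}\le\mathrm{pw}$.

| Rankings | Graphs | Complexity |
|---|---|---|
| $S=[n]$ | bipartite, $\Delta=3$, $\mathrm{pw}=O(1)$ | NP-complete [Theorem 4] |
| $S=[n]$ | bipartite, $r$-regular for fixed even $r\ge4$, $\mathrm{pw}=O(r^2)$ | NP-complete [Theorem 4] |
| $S=[n]$ | $\Delta\le2$, or regular of odd degree | polynomial [Observation 2] |
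| arbitrary $S$ | $\Delta=3$, $\mathrm{tw}=2$ | W[1]-hard for $\alpha$ [Theorem 5] |

Theorem 4 is the main result. It answers Question (3), and it strengthens the para-NP-hardness for $\mathrm{tw}+\Delta$, including its version for regular graphs, to the fixed rankings $[n]$. With the elementary Observation 2, it determines the complexity for every bound on the maximum degree and every degree of regularity. Our width bound is larger than the value $3$ of [5]. As in that reduction, our graphs are disconnected.

Theorem 5 concerns the opposite extreme of few distinct rankings. It answers Question (2) of [5], on the parameter $\mathrm{tw}+\Delta+\alpha$.

The graph in Theorem 4 consists of a small *core* and a large *padding*. The core encodes a linear system that prescribes certain differences of labels up to a common integer factor. These differences are almost $n$. Thus the factor is $\pm1$, and the labels involved lie at the two ends of $[n]$, where they must solve a numerical matching problem.

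Most of the work goes into using every label exactly once. We give the core enough kernel vectors to separate coinciding labels by small perturbations. We also show that one fixed padding can take the remaining labels, whichever labels the core has used.

### 1.2 Related Work

Distance magic labelings go back to Vilfred [14] and to Miller, Rodger and Simanjuntak [9]; see the survey [1]. As reported in [5], NP-hardness for arbitrary $S$ is due to Slater [11]. The closest work to ours is [5], which also proves hardness for forests and for $6$-regular graphs with three distinct labels. It further gives an FPT algorithm for feedback vertex set number plus $\Delta+\alpha$. By Theorem 5, treewidth cannot replace the first of these parameters unless FPT = W[1]. We know of no earlier hardness result for $S=[n]$, even on unrestricted graphs.

Partitions of $[n]$ into sets of equal sum were studied by Straight and Schillo [12]. Hoory and Kotlar [6] give recent positive and negative results for prescribed sizes of the sets. We need such partitions after a small unknown set has been deleted.

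Several of our ingredients are known ideas. The link between equal-sum partitions and complete bipartite graphs is used in [5, 9]. Viewing a labeling of a regular graph as a kernel vector is standard, see [8]. So is replacing a variable by a cycle of copies, see [13]. In Theorem 5 we use a double counting argument for the uniqueness of the fairness constant, a fact established in [10, 2].

## 2 Preliminaries

**Sets and Vectors.** The sum of a multiset $X$ is $\sum X$. The $i$-th coordinate of $y\in\mathbb R^r$ is $y[i]$. A permutation $\varphi$ of $[r]$ acts by $(\varphi y)[i]=y[\varphi(i)]$. We let $\Lambda$ be the set of vectors in $\mathbb Z^r$ with coordinate sum $0$. Error terms for vectors apply to each coordinate.

**Graphs.** Graphs are simple and undirected, and $G_1+G_2$ is a disjoint union. Given a function $f$ on $V(G)$, the *neighborhood sum* at $v$ is $\sum_{u\in N(v)}f(u)$. For treewidth, pathwidth and parameterized complexity, see [4].

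**Definition 1 (Fair-NET).** The input is a graph $G$ and a multiset $S$ of $|V(G)|$ positive integers, called *labels*. The question is whether $G$ is *$S$-fair*, that is, whether some bijection $V(G)\to S$ makes all neighborhood sums equal. Their common value is the *fairness constant*.

**Definition 2 (Restricted Numerical 3-Dimensional Matching, RN3DM).** The input consists of integers $e_1,\dots,e_m\in\{2,\dots,2m\}$ with sum $m(m+1)$. The question is whether there are permutations $\lambda,\mu$ of $[m]$ with $\lambda(j)+\mu(j)=e_j$ for all $j$.

We rely on three published theorems.

**Theorem 1** (Yu, Hoogeveen and Lenstra [15]). *RN3DM is strongly NP-complete.*

**Theorem 2** (Coulson and Perarnau [3]). *There are $\eta>0$ and $N_0$ with the following property. Let a bipartite graph have $N\ge N_0$ vertices on each side and minimum degree at least $N/2$. If its edges are colored, and each color is used at most $\eta N$ times, then it has a perfect matching whose edges have distinct colors.*

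**Theorem 3** (Jansen, Kratsch, Marx and Schlotter [7]). *Bin Packing, with sizes and capacity given in unary, is W[1]-hard parameterized by the number of bins.*

## 3 Partitioning the Unused Labels

In Sections 3 and 4, the integer $r$ is fixed, and is either $3$ or an even number at least $4$. The integer $t$ is sufficiently large in terms of $r$. Hidden constants depend only on $r$. We define $n$ and $k$ as follows.

- If $r$ is even, then $n=2rt^5$ and $k=r(n+1)/2$.
- If $r=3$, then put $T=20t$, $L=12t^4+9$ and $\sigma=2TL+1$, and let $n=(L-1)\sigma$ and $k=L\sigma$. Note that $3\mid k$.

Put $A=k/r-1$ and $B=n-k/r$. Subtracting $k/r$ maps the interval $[1,n]$ onto $[-A,B]$.

**Observation 1.** *The number $n(n+1)/(2k)$ is an even integer, and $B/2+t^5\le A\le B$.*

*Proof.* For even $r$, the number is $2t^5$, and $A=B=(n-1)/2$. For $r=3$, it is $(L-1)(2T(L-1)+1)/2$, and $4\mid L-1$. In that case $A-B/2=\sigma/2-1$ and $B-A=n+1-2k/3>0$. ∎

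Call $F\subseteq[n]$ *balanced* if $|F|\le t$, $2r$ divides $|F|$, and $\sum F=k|F|/r$. The labels of the core will form a balanced set. We first partition its complement when $r$ is even.

**Lemma 1.** *If $r$ is even and $F$ is balanced, then $[n]\setminus F$ can be partitioned into sets of size $r$ and sum $k$.*

*Proof.* Subtract $(n+1)/2$ from all labels. They become half-integers, $\sum F=0$, and we seek sets of sum $0$. The set $O=\{-x:x\in F,\ -x\notin F\}$ has even size and sum $0$. We form disjoint quadruples of sum $0$. A label $x$ is *fresh* if neither $x$ nor $-x$ lies in $F$ or in a quadruple formed so far.

For each $o\in O$ in turn, choose fresh labels $a,b,c=o/3+O(t)$ with distinct absolute values and $a+b+c=o$. This is possible: once a fresh $a$ is fixed, we have $a\ne o$, and only $O(t)$ values of $b$ are excluded. Form the quadruple $\{o,-a,-b,-c\}$. All the labels $a,b,c$ together form a set $O'$ of even size and sum $0$, whose elements have absolute value at most $n/5$.

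Split $O'$ into pairs, and split the family of pairs into minimal nonempty subfamilies of total sum $0$. Treat these subfamilies in turn. Order the $q$ pairs of a subfamily so that the partial sums $s_0=0,s_1,\dots,s_q=0$ satisfy $|s_j|\le2n/5$. To do so, always continue with a pair whose sum has sign opposite to the current partial sum. By minimality, $s_0,\dots,s_{q-1}$ are distinct.

Choose a half-integer $w$ with $|w|\le n/20$ such that $w+s_0,\dots,w+s_{q-1}$ are fresh and have distinct absolute values. Only $O(t^2)$ values of $w$ are excluded. The $j$-th pair forms a quadruple of sum $0$ with $w+s_{j-1}$ and $-(w+s_j)$.

Now the union of $F$ and the $O(t)$ quadruples is closed under negation. Hence the other labels form pairs $\{x,-x\}$. Add $(r-4)/2$ such pairs to each quadruple. Since $r$ divides $n-|F|$, the remaining pairs can be grouped into sets of size $r$. ∎

A $3$-regular graph is never $[n]$-fair, so for $r=3$ we must use both pairs and triples.

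**Lemma 2.** *If $r=3$ and $F$ is balanced, then $[n]\setminus F$ can be partitioned into sets of size $2$ or $3$ and sum $k$.*

*Proof.* An *$s$-pair* is a pair of labels with sum $s$. Both $\sigma$ and $k=n+\sigma$ are odd. Thus the $TL$ $\sigma$-pairs partition $[1,\sigma-1]$, and the $k$-pairs partition $[\sigma,n]$. Together they form a perfect matching $M$ of $[n]$.

For $0<\rho<\sigma$, the *class* of $\rho$ consists of the labels congruent to $\pm\rho$ modulo $\sigma$. Arrange it in the cycle
$$\rho,\quad n-\rho,\quad \sigma+\rho,\quad n-\sigma-\rho,\quad\dots,\quad (L-2)\sigma+\rho,\quad \sigma-\rho .$$
Its vertices alternate between the residues $\rho$ and $-\rho$. Its edges alternate between $n$-pairs, of which there are $L-1$, and pairs of $M$, exactly one of which is a $\sigma$-pair.

We will *select* some residues together with their classes. A residue $\rho$ is *available* if $L\le\rho\le\sigma-L$ and its class avoids $F$ and has not been selected.

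**Step 1 [Covering the partners of $F$].** Let $O$ be the set of labels outside $F$ that $M$ matches into $F$. Both $\sum F$ and $\sum(F\cup O)$ are divisible by $\sigma$. Partition $O$ into minimal nonempty subsets with sum divisible by $\sigma$, and treat them in turn.

For such a subset $\{o_1,\dots,o_q\}$ and a residue $\rho_0$, put $\rho_j=(\rho_0+o_1+\dots+o_j)\bmod\sigma$. Then $\rho_q=\rho_0$, and $\rho_0,\dots,\rho_{q-1}$ are distinct by minimality. Choose $\rho_0$ so that these $q$ residues are available and have distinct classes. At most $t(2L+4t)+t^2<\sigma$ values are excluded. Select these residues.

For $j\in[q]$, let $y_j=\rho_{j-1}$ if $o_j\ge\sigma$, and $y_j=\rho_{j-1}+\sigma$ otherwise. Then $z_j=k-o_j-y_j$ lies in $[n]$ and is congruent to $-\rho_j$. Form the triple $\{o_j,y_j,z_j\}$.

These triples are disjoint. They take exactly two labels, of opposite residues, from each of the at most $t$ selected classes. What remains of such a class consists of paths with an even number of vertices, so it has a perfect matching along its cycle. Use these matchings in the selected classes, and the pairs of $M$ avoiding $F$ elsewhere. We obtain a matching $M'$ of all labels outside $F$ and the triples.

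**Step 2 [Equalizing two counts].** Let $M'$ contain $N_\sigma$ $\sigma$-pairs and $N_n$ $n$-pairs. Then $TL-2t\le N_\sigma\le TL$ and $N_n\le tL$. By Observation 1, the sum of the labels covered by $M'$ is divisible by $k$. As $n\equiv-\sigma\pmod k$, we get $N_\sigma-N_n=T'L$ for an integer $0\le T'\le T$.

Greedily select $T'$ further available residues that form a Sidon set modulo $\sigma$. This means that $a+b\equiv c+d$ holds among them only if $\{a,b\}=\{c,d\}$. Each choice excludes at most $2L+O(T^3)<\sigma$ values.

In each new class, replace the pairs of $M'$ by the $L-1$ $n$-pairs. Each replacement lowers $N_\sigma-N_n$ by $L$. Afterwards $N_n=N_\sigma\ge TL-2t-T$, and at most $2T$ classes have been selected in total.

**Step 3 [Regrouping].** An $n$-pair $\{y,n-y\}$, a $\sigma$-pair $\{i,\sigma-i\}$ and the $k$-pair $\{y+i,k-y-i\}$, if all three lie in $M'$, can be regrouped into two triples of sum $k$:
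$$\{y,\ i,\ k-y-i\}\qquad\text{and}\qquad\{n-y,\ \sigma-i,\ y+i\}.$$
It suffices to eliminate all $n$-pairs and $\sigma$-pairs by disjoint regroupings.

Call a label in $[\sigma,n]$ *blocked* if it lies in a selected class, in $F\cup O$, or in a $k$-pair already regrouped. Any other label in $[\sigma,n]$ lies in an unused $k$-pair of $M'$. As long as only $O(t)$ regroupings have been made, any $\sigma$ consecutive labels include $O(t)$ blocked ones.

First treat the at most $4T$ $n$-pairs that contain a label $y<\sigma$. By availability, $y\ge L$. So each of the $L$ values $i\in[\sigma-L,\sigma-1]$ gives $y+i\in[\sigma,n]$. For all but $O(t)$ of them, $\{i,\sigma-i\}$ is an unused pair of $M'$ and $y+i$ is not blocked. Hence these $n$-pairs can be regrouped one by one.

There remain $N\ge18tL$ $n$-pairs and equally many $\sigma$-pairs. Represent each $n$-pair by its element $y$ congruent to the selected residue of its class; now $\sigma<y<n-\sigma$. Represent each $\sigma$-pair by its smaller element $i$. Form a bipartite graph by joining $y$ and $i$ when $y+i$ is not blocked, and color this edge by the $k$-pair of $y+i$.

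Each $y$ has $O(t)$ non-neighbors. For a fixed $i$, consider the selected residues $\rho$ such that $\rho+i\equiv\pm\rho'$ for a selected residue $\rho'$. At most $t$ of them come from Step 1, and at most $2t$ have $\rho'$ from Step 1. By the Sidon property, at most $3$ have both $\rho$ and $\rho'$ from Step 2. Thus $i$ has at most $(3t+3)L+O(t)\le N/2$ non-neighbors.

Finally, an edge of color $\{c,k-c\}$ has $y\in(c-\sigma,c)$ with $i=c-y$, or $y\in(k-c-\sigma,k-c)$ with $i=k-c-y$. Each of the two intervals contains at most one representative per selected class. So each color occurs at most $4T\le\eta N$ times. Theorem 2 now supplies the required disjoint regroupings. ∎

**Corollary 1.** *Given $t$ and a multiple $\nu\le t$ of $2r$, one can construct in time polynomial in $t$ a graph $R$ on $n-\nu$ vertices that is $([n]\setminus F)$-fair with constant $k$ for every balanced $F$ of size $\nu$. Its components are copies of $K_{r,r}$ if $r$ is even, and of $K_{2,2}$, $K_{2,3}$ or $K_{3,3}$ if $r=3$.*

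*Proof.* The partition in Lemma 1 or 2 has $\gamma=n(n+1)/(2k)-\nu/r$ parts, and $\gamma$ is even. If $r=3$, the number of triples must be $n-\nu-2\gamma=2T(L-1)-\nu/3$, which lies between $0$ and $\gamma$. So the sizes of the parts can be computed without knowing $F$. Pair up these sizes, and take one complete bipartite graph for each pair. Placing one part on each side makes every neighborhood sum $k$. ∎

## 4 Para-NP-hardness Results

Let $e_1,\dots,e_m$ be an instance of RN3DM. We may assume that $m$ is sufficiently large. Put $t=m^2$, and take $n,k,A,B$ from Section 3. We also write
$$Q=\frac{A+B}{4}=\frac{n-1}{4},\qquad g=\Big(1,-\frac1{r-1},\dots,-\frac1{r-1}\Big)\in\mathbb R^r.$$
Note that $Q\le B/2$. We build a linear system, turn it into the core, and then prove the main theorem.

**The Linear System.** Let $\tau$ be the cyclic permutation $(2\,3\cdots r)$, and let $\pi$ be the transposition $(1\,2)$. Put
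$$\beta=\Big\lfloor\frac{n-2m}{2(r-1)}\Big\rfloor,\qquad l_j=n+1-e_j-2(r-1)\beta\in[2m+2r].$$
The system $\Sigma_0$ has variables ranging over $\Lambda$ and the following ordered list of equations.

1. The equation $a-\tau a=0$.
2. With $z_0$ standing for $a$, a sequence of $O(\log n)$ equations of the forms $z_i-z_{i-1}-z_{i-1}=0$ and $z_i-z_{i-1}-a=0$. They follow the binary expansion of $\beta$ and force their last variable, called $z$, to equal $\beta a$.
3. With $h_0$ standing for $z$, the equations $h_l-h_{l-1}+\pi a=0$ for $l\in[2m+2r]$.
4. For $j\in[m]$, the equation $o_j-z-h_{l_j}=0$, inserted after the equation defining $h_{l_j}$ and before the next equation of type 3.

We call $o_1,\dots,o_m$ the *outputs*.

To obtain the system $\Sigma$, first duplicate every equation. If a variable $y$ other than an output has $q$ occurrences in $\Sigma_0$, replace it by copies $y^1,\dots,y^{2q}$. Its $s$-th occurrence becomes $y^{2s-1}$ in the original equation and $y^{2s}$ in the duplicate. Then add the *cycle equations* $y^s-y^{s+1}=0$ for $s\in[2q]$, with indices modulo $2q$.

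Every equation of $\Sigma$ has two or three terms, with distinct variables. An output occurs in two equations, and every other variable occurs in three. We identify an equation with its left-hand side.

**Lemma 3.** *The system $\Sigma$ has the following properties.*

1. *For every solution over $\Lambda$, there is an integer $d$ with $o_j[1]=(n+1-e_j)d$ for all $j$.*
2. *There is such a solution with $d=1$ in which no variable has a zero coordinate. In it, the outputs equal $4Qg+O(m)$, and the copies of $z$ and of the $h_l$ equal $2Qg+O(m)$. All entries of non-output variables have absolute value at most $2Q+O(m)$.*
3. *For every equation $E_0$ and $i\in[r]$, there are vectors $c_E\in\{0,\pm1\}^r$, for $E\in\Sigma$, such that $c_{E_0}$ is the $i$-th unit vector and all coefficients of the linear form $\sum_E\langle c_E,E\rangle$ vanish.*

*Proof.* The cycle equations make the copies of a variable equal, so for the first two claims we may consider $\Sigma_0$. Since $a\in\Lambda$, the first equation says that $a=d(r-1,-1,\dots,-1)$ for an integer $d$. The others give $z=\beta a$, $h_l=\beta a-l\pi a$ and $o_j=2\beta a-l_j\pi a$. They also make each $z_i$ a multiple of $a$ by an integer in $[\beta]$. Both claims follow, as $\beta>2m+2r$ and $(r-1)\beta=2Q+O(m)$.

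For the third claim, let $u$ be the unit vector. If $E_0$ is a cycle equation, put $u$ on all equations of its cycle. Otherwise, put $u$ on $E_0$ and $-u$ on its duplicate. Each term of $E_0$ then contributes $\pm(y^{2s-1}[i']-y^{2s}[i'])$ for some $y,s,i'$. Cancel this by a signed unit vector on the cycle equation $y^{2s-1}-y^{2s}=0$. All other $c_E$ are zero. ∎

**The Core.** We first define *points*, and sets of points called *lines*. Each variable $y$ of $\Sigma$ has two points $y^+$ and $y^-$, called *terminals*.

Each equation has a *hexagon*. It contains six disjoint sets $W_1,\dots,W_6$ of new points, called *links*, where $|W_s|=r-2$ for odd $s$ and $|W_s|=1$ for even $s$. Its six lines are
$$\ell_s=W_{s-1}\cup W_s\cup\{p_s\},$$
with indices modulo $6$. The terminals $p_s$ and permutations $\varphi_s$ are defined as follows. The first, second and third term of the equation correspond to $s=1,3,5$, respectively.

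- For a term $+\varphi y$, let $p_s=y^+$, $p_{s+3}=y^-$ and $\varphi_s=\varphi_{s+3}=\varphi$.
- For a term $-\varphi y$, do the same with $y^+$ and $y^-$ exchanged.
- If there is no third term, let $p_5=p_2$ be one new *dummy* terminal, and let $\varphi_5=\varphi_2$ be the identity.

Each line has $r$ points, exactly one of which is a terminal. The number $\deg(p)$ of lines through a point $p$ is $2$ or $3$, and it is $2$ for links. If $r=3$, two lines share at most one point.

The core $H$ has vertices $(p,i)$ and $(\ell,i)$ for all points $p$, lines $\ell$ and $i\in[r]$. In each hexagon, join $(\ell_s,i)$ to $(p_s,\varphi_s(i))$ and to $(w,i)$ for every link $w\in\ell_s$. For every point $p$, add $r-\deg(p)$ further vertices, the *caps* of $p$, each adjacent to $(p,1),\dots,(p,r)$.

The graph $H$ is $r$-regular and bipartite. The vertices $(p,i)$ form its *point side*, and the others form its *line side*. The sides have equal size, so $\nu=|V(H)|$ is divisible by $2r$. Moreover, $\nu=O(m+\log n)\le t$. We call the vertices $u_j=(o_j^-,1)$ and $v_j=(o_j^+,1)$ *pinned*. For a function $f$ on $V(H)$, we write $f(p)$ for the vector $(f(p,i))_{i\in[r]}$.

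**Lemma 4.** *The pathwidth of $H$ is at most an absolute constant times $r^2$.*

*Proof.* For each equation of $\Sigma_0$, form a *block*. It consists of the two versions of that equation in $\Sigma$, and of the cycle equations $y^s-y^{s+1}=0$ for the copies $y^s$ occurring in them. A block has at most eight equations. Order the blocks as in $\Sigma_0$.

Assign to a block all lines and points of its hexagons. Also assign to it the terminals of every variable that occurs in both an earlier and a later block. The bag of the block contains all vertices, including caps, belonging to these lines and points. This is a path decomposition.

At most three variables of $\Sigma_0$ occur both before and after a given equation, namely $a$, $z$ and one $h_l$. Apart from copies occurring in the block itself, each contributes at most two copies: its first one, and the first one of its next occurrence. Thus a block is assigned a bounded number of hexagons and terminals, and each accounts for at most a constant times $r^2$ vertices. ∎

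The next lemma shows that the core enforces $\Sigma$.

**Lemma 5.** *If $f:V(H)\to\mathbb Z$ has constant neighborhood sums, then there is an integer $d$ with $f(v_j)-f(u_j)=(n+1-e_j)d$ for all $j$.*

*Proof.* Let $k'$ be the constant. Every link $w$ has a cap, so $f(w)$ has coordinate sum $k'$. Add up the neighborhood sums at $(\ell,1),\dots,(\ell,r)$. This shows that the vector of the terminal of $\ell$ has coordinate sum $rk'-(r-1)k'=k'$. Hence $f(y^+)-f(y^-)\in\Lambda$ for each variable $y$.

In a hexagon, take the alternating sum of the conditions at its six lines. The links cancel, leaving
$$\sum_{s=1}^6(-1)^{s+1}\varphi_sf(p_s)=0.\tag{1}$$
This is the equation of the hexagon evaluated at $y=f(y^+)-f(y^-)$. Now apply Lemma 3(1). ∎

For the other direction, we start with a labeling that may repeat labels.

**Lemma 6.** *Let $\lambda,\mu$ solve the RN3DM instance. Then there is $f_0:V(H)\to\mathbb Z$ with all neighborhood sums $k$ such that:*

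1. *$f_0(u_j)=\lambda(j)$ and $f_0(v_j)=n+1-\mu(j)$ for all $j$;*
2. *$|f_0(v)-k/r|\le B/2+O(m)$ for every unpinned vertex $v$;*
3. *$f_0(y^+,i)\ne f_0(y^-,i)$ for every variable $y$ and $i\in[r]$.*

*Proof.* Give every vertex $(\ell,i)$ the value $\lfloor k/r\rfloor$. Give the caps of a point $p$ integer values $k/r+O(1)$ with total $k-\deg(p)\lfloor k/r\rfloor$. A point has no cap only if $r=\deg(p)=3$, and then this total is $0$. So all neighborhood sums at the point side equal $k$.

On the point side, we define $x=f_0-k/r$. Let $\Gamma$ be the set of vectors in $(\mathbb Z-k/r)^r$ with coordinate sum $0$. It is a coset of $\Lambda$, invariant under permutations. Every real vector with coordinate sum $0$ is within $O(1)$ of $\Gamma$. Also, the negative of a sum of $r-1$ vectors of $\Gamma$ lies in $\Gamma$. We will choose all $x(p)$ in $\Gamma$, which gives integrality and the correct sums at the caps.

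Let $\bar y$ denote the value of $y$ in the solution of Lemma 3(2). For a non-output variable, choose $x(y^-)=-\bar y/2+O(1)$. For an output, choose $x(o_j^-)=-Ag+O(m)$ with first coordinate exactly $\lambda(j)-k/r$. In both cases put $x(y^+)=x(y^-)+\bar y$. For a dummy $p$, choose $x(p)=O(1)$.

Claims 1 and 3 now hold. We have $x(o_j^+)=Bg+O(m)$, and $|g[i]|\le1/2$ for $i\ne1$. So Claim 2 holds for the terminals.

Fix a hexagon, and put $b_s=\varphi_sx(p_s)$. The alternating sum of the $b_s$ is $0$, because the $\bar y$ solve $\Sigma$. We first find real vectors $\omega_s$ with coordinate sum $0$ and entries of absolute value at most $B/2+O(m)$ such that
$$\omega_{s-1}+\omega_s+b_s=O(m)\qquad\text{for all }s.\tag{2}$$

**Case 1 [The equation has no output].** Here $b_{s+3}=-b_s+O(1)$. So $b_1+b_3+b_5$ and $b_2+b_4+b_6$ are both $O(1)$, and $b_{s-1}+b_{s+1}=b_s+O(1)$. Take $\omega_s=-(b_s+b_{s+1})/3$.

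**Case 2 [The equation has an output].** Up to errors of $O(m)$, the vectors $b_1,\dots,b_6$ are the multiples of $g$ by
$$B,\quad Q,\quad -Q,\quad -A,\quad -Q,\quad Q.$$
Let $\omega_1,\dots,\omega_6$ be the multiples of $g$ by
$$-\frac B2,\quad\frac{B-A}4,\quad\frac A2,\quad\frac A2,\quad\frac{B-A}4,\quad-\frac B2 .$$

It remains to round. Give the link of $W_6$ a vector $\omega_6+O(1)$ from $\Gamma$. For $s=1,\dots,5$ in turn, give all links of $W_s$ but one a vector $\omega_s/|W_s|+O(1)$ from $\Gamma$. Give the last link the vector for which $b_s$ and the vectors of the links of $\ell_s$ add up to $0$. This vector lies in $\Gamma$, and by (2) and induction it equals $\omega_s/|W_s|+O(m)$. The condition at $\ell_6$ follows from the other five, since the alternating sum of the $b_s$ vanishes. ∎

We next remove the repetitions. A *mode* is an integer function on $V(H)$ with values $O(1)$ that vanishes on the pinned vertices and has all neighborhood sums $0$. It *separates* two vertices if it takes different values on them.

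**Lemma 7.** *Any two distinct vertices with the same value under $f_0$ are separated by a mode.*

*Proof.* We use five kinds of modes. Unspecified values are $0$, and $w\in\Lambda$ has entries in $\{0,\pm1\}$.

- **(M1)** In one hexagon, choose a link from each $W_s$ and give it the vector $(-1)^sw$.
- **(M2)** Give $w$ to both terminals of a variable, or to a dummy. For an output we require $w[1]=0$. In each hexagon where they occur, say as $p_s$ and $p_{s+3}$, choose one link from each of $W_s,W_{s+1},W_{s+2}$. Give these links $-\varphi_sw,\ \varphi_sw,\ -\varphi_sw$, respectively. Either of the two positions may serve as $s$.
- **(M3)** Give two caps of the same point the values $1$ and $-1$.
- **(M4)** Take vectors $c_E$ from Lemma 3(3). In the hexagon of each $E$, give $(\ell_s,i)$ the value $(-1)^{s+1}c_E[i]$.
- **(M5)** Call a function $c$ on the lines *admissible* if $\sum_{\ell\ni p}c(\ell)=0$ for every point $p$ without caps. For an admissible $c$ with values in $\{0,\pm1\}$, give every $(\ell,i)$ the value $c(\ell)$. For each point $p$ with caps, give one cap the value $-\sum_{\ell\ni p}c(\ell)$.

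For (M4), the sums at links and dummies cancel, and the sum at $(y^\pm,i)$ is $\pm$ the coefficient of $y[i]$ in $\sum_E\langle c_E,E\rangle$, which is $0$. The other four are modes directly from the definition of $H$.

**Case 1 [The vertices are $(p,i)$ and $(p',i')$, and $p$ is a link].** Take (M1) with $p$ among the chosen links and $w[i]=1$. If $i'\ne i$, we can take $w[i']=0$, as $r\ge3$. If $i'=i$, the mode separates the vertices unless $p'$ lies in another set of the same hexagon. In that case choose $p'$ as well, which works if the indices of the two sets have different parity.

Otherwise, after exchanging names, $p\in W_s$ and $p'\in W_{s+2}$. One of $p_{s+1},p_{s+2}$ does not belong to an output. Apply (M2) starting at its position. This gives a mode that vanishes on $W_s$, and we can choose it to be nonzero at $(p',i)$.

**Case 2 [The vertices are $(p,i)$ and $(p',i')$, and $p,p'$ are terminals].** By Lemma 6(1), pinned vertices have distinct values. So assume that $(p,i)$ is not pinned. Choose $i''\notin\{1,i\}$. Apply (M2) to the variable or dummy of $p$, with $w[i]=1$, $w[i'']=-1$ and all other entries $0$. Among terminal vertices, the value $1$ occurs only at $(p,i)$ and at the $i$-th vertex of the other terminal of the same variable. By Lemma 6(3), the latter is not $(p',i')$.

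**Case 3 [Some vertex is on the line side].** If a point has several caps, then (M3) separates each of them from every other vertex. Two vertices $(\ell,i)$ and $(\ell,i')$ are separated by (M4).

For all remaining pairs we use (M5). Its value is a linear form in $c$. The form is $0$ on the point side, $c(\ell)$ at $(\ell,i)$, and $-\sum_{\ell\ni p}c(\ell)$ at the only cap of $p$. The admissible functions are spanned by those with values in $\{0,\pm1\}$. So it suffices to show that no two of these forms agree on all admissible $c$.

If $r\ge4$, every $c$ is admissible. A point with exactly one cap is then a terminal of degree $3$, and different terminals lie on disjoint sets of lines. Hence the forms differ.

Let $r=3$. The points with a cap are those of degree $2$. The forms have distinct coefficient vectors, because two lines share at most one point. Admissibility requires sum $0$ on certain pairwise disjoint triples of lines, each consisting of the lines through a terminal of degree $3$. So a nonzero form vanishing on all admissible $c$ has the same nonzero coefficient on the three lines of one such triple.

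A difference of two of our forms has three equal nonzero coefficients only if it is $\pm(c(\ell)+c(\ell')+c(\ell''))$, where $\ell'$ and $\ell''$ share a point of degree $2$. These two lines cannot also share a terminal of degree $3$. This completes the last case. ∎

We can now prove the main result.

**Theorem 4.** *There is an absolute constant $C$ such that Fair-NET with $S=[n]$, where $n=|V(G)|$, is NP-complete on each of the following classes:*

1. *bipartite graphs of maximum degree $3$ and pathwidth at most $C$;*
2. *for any fixed even $r\ge4$, bipartite $r$-regular graphs of pathwidth at most $Cr^2$.*

*Consequently, the case $S=[n]$ is para-NP-hard for $\mathrm{tw}+\Delta$, and remains so on regular graphs.*

*Proof.* Membership in NP is clear. Take $r=3$ for the first class. Given an instance of RN3DM, output $G=H+R$, where $R$ is the graph of Corollary 1 for $\nu=|V(H)|$. This graph has $n=m^{O(1)}$ vertices and is constructed in polynomial time. By Lemma 4 and Corollary 1, it lies in the required class.

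Suppose first that the instance has a solution. Take $f_0$ from Lemma 6. For each pair of vertices with equal values, take a separating mode from Lemma 7. Call these modes $\psi_1,\dots,\psi_q$, where $q<t^2$, and consider
$$f=f_0+\xi_1\psi_1+\dots+\xi_q\psi_q .$$
The product of $f(u)-f(v)$ over all unordered pairs of distinct vertices is a nonzero polynomial in the $\xi_s$ of degree less than $t^2$. So it is nonzero for some $\xi_1,\dots,\xi_q\in\{0,\dots,t^2\}$.

The resulting $f$ is injective and has all neighborhood sums $k$. It agrees with $f_0$ on the pinned vertices. At every other vertex, Observation 1 gives
$$|f(v)-k/r|\le B/2+O(t^4)\le A\le B .$$
Hence $F=f(V(H))\subseteq[n]$. Adding all neighborhood sums in $H$ gives $r\sum F=k\nu$, so $F$ is balanced. By Corollary 1, $f$ extends to a fair labeling of $G$ by $[n]$.

Suppose now that $f$ is a fair labeling of $G$ by $[n]$. By Lemma 5, there is an integer $d$ with $f(v_j)-f(u_j)=(n+1-e_j)d$ for all $j$. Injectivity gives $d\ne0$, and $n+1-e_j>n/2$ gives $|d|=1$. Exchanging the names $u_j$ and $v_j$ for all $j$ if necessary, assume that $d=1$.

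Put $\lambda(j)=f(u_j)$ and $\mu(j)=n+1-f(v_j)$, so that $\lambda(j)+\mu(j)=e_j$. Both maps are injections into the positive integers, so the values of each add up to at least $m(m+1)/2$. Together they add up to $\sum_je_j=m(m+1)$. Therefore both are permutations of $[m]$. ∎

The remaining degrees are easy. The underlying facts are known (see [1, 9]), and we include the argument for completeness.

**Observation 2.** *Fair-NET with $S=[n]$ is solvable in polynomial time on graphs with $\Delta\le2$ and on regular graphs of odd degree.*

*Proof.* A regular graph of odd degree $\Delta$ has even order. Its fairness constant would be $\Delta(n+1)/2$, which is not an integer.

Let $\Delta\le2$. A graph with an isolated vertex is fair exactly when it has no edges, so assume that there is none. By the lemmas on stars and cycles in [5], every component of a fair graph with distinct labels is a star or $C_4$. The neighbor of a leaf is labeled by the fairness constant. So there is no $P_2$ and at most one $P_3$.

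Conversely, a union of copies of $C_4$ is labeled by putting the pairs $\{i,n+1-i\}$ on opposite vertices. If there is also one $P_3$, put $n$ on its center and use the pairs $\{i,n-i\}$. ∎

## 5 A W[1]-hardness Result

We now allow a general multiset $S$, and take its number of distinct labels as the parameter.

**Theorem 5.** *Fair-NET is W[1]-hard parameterized by $\alpha$ on graphs with $\mathrm{tw}=2$ and $\Delta=3$. Consequently, it is W[1]-hard for $\mathrm{tw}+\Delta+\alpha$.*

*Proof.* We use Theorem 3. Take an instance with $b$ bins of capacity $D$. After rejecting overfull instances and adding items of size $1$, the total size is $bD$.

For an item of size $w$, create a path $v_0v_1\cdots v_{4w-2}$ and two extra vertices, each adjacent to both ends of the path. The disjoint union $G$ of these components has treewidth $2$ and maximum degree $3$. Put $k=6(b+1)$. For each $j\in[b]$, let $S$ contain $D$ copies of each of $k/2-j$ and $k/2+j$. For each item of size $w$, add $w+2$ copies of $k/3$ and $w-1$ copies of $2k/3$. Then $|S|=|V(G)|$ and $\alpha\le2b+2$.

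The *standard labeling* of a component with value $x$ is defined as follows. The vertices $v_0,v_2,\dots$ alternately get $x$ and $k-x$. The vertices $v_1,v_3,\dots$ alternately get $k/3$ and $2k/3$. The extra vertices get $k/3$. All its neighborhood sums are $k$.

Suppose first that a packing exists. For each item in bin $j$, use the standard labeling with $x=k/2-j$. This uses exactly the multiset $S$.

Suppose now that $f$ is a fair labeling with constant $k'$. Let $f'$ be standard with $x=k/2$ on every component. Its values add up to $\sum S$. Summing $f(u)f'(v)$ over ordered adjacent pairs in two ways gives $k'\sum S=k\sum S$, so $k'=k$.

Since $k/3$ is the smallest label, all neighbors of vertices of degree $3$ get $k/3$. The conditions at the vertices of degree $2$ then force $f$ to be standard on every component. The odd-indexed and extra vertices exhaust the labels $k/3$ and $2k/3$. Hence the component of an item of size $w$ uses $w$ copies of each of $k/2-j$ and $k/2+j$, for a single $j\in[b]$. Putting this item in bin $j$ fills every bin exactly. ∎

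## 6 Conclusion and Future Research

Recognizing distance magic graphs is NP-complete for graphs of bounded pathwidth, already at maximum degree $3$ and at every fixed even degree of regularity from $4$ on. With arbitrary rankings, treewidth, degree and the number of distinct rankings do not together give an FPT algorithm unless FPT = W[1]. Our proofs leave the following questions open for $S=[n]$.

1. What is the smallest treewidth for which the problem is NP-hard?
2. Is it NP-hard on connected graphs of bounded degree?
3. Is it NP-hard on planar graphs?
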